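# Deep stochastic networks with imaginary noise: Gaussian limit and PAC-Bayesian training beyond the lazy regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the output of a stochastic network is Gaussian with known moments, its PAC-Bayesian bound can be optimised directly. This is known to happen for a single, infinitely wide hidden layer in the lazy regime. We remove all three restrictions by giving the weight noise an imaginary part. A finite network with analytic activations, of any depth, then has an approximately Gaussian output. Its mean is the deterministic network and its covariance is given by the tangent kernel at the trained weights. For isotropic noise the imaginary part adds nothing to the Kullback–Leibler divergence. We deduce that a deep deterministic network obeys the PAC-Bayesian bound of its own linearisation, however far it has moved from its initialisation. The width enters only through a logarithm and no product of layer norms appears. The leading constant of the resulting margin bound is optimal already for linear classifiers.

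**Keywords:** Gaussian limit; PAC-Bayes; Stochastic networks; Margin bounds.

## 1. Introduction

One of the sharpest guarantees available for a model with more parameters than data concerns linear classifiers. Put Gaussian noise of size $\sigma$ on the trained weights $\mathfrak m$, and centre the prior at the initial weights $\widetilde{\mathfrak m}$. If $g(x)$ is the signed output on the example $x$, the error of the noisy classifier is at most

$$
\mathrm{kl}^{-1}\left(\frac1m\sum_{x\in S}\Phi\Big(-\frac{g(x)}{\sigma|\nabla g(x)|}\Big)\;\middle|\;\frac{|\mathfrak m-\widetilde{\mathfrak m}|^2/(2\sigma^2)+\log(2\sqrt m/\delta)}{m}\right)\tag{1}
$$

with probability $1-\delta$ over a sample $S$ of size $m$ (Langford and Shawe-Taylor, 2002; Maurer, 2004). Here $\Phi$ is the standard normal distribution function, the gradient is taken in the parameters, and $\mathrm{kl}^{-1}$ is recalled in Section 3. The bound does not involve the dimension, and it can be minimised by gradient descent although it is built on the 01-loss.

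Clerico, Deligiannidis and Doucet (2023) carried this approach to neural networks. They proved that a stochastic network with one hidden layer has a Gaussian output in the limit of infinite width, and trained it on the resulting bound. Their argument needs independent hidden nodes, so it stops at one layer. They also point out that computing the output law of a deeper network seems to require the full covariance matrices of its hidden layers. Finally, their limit assumes that the divergence from the prior stays bounded as the width grows, whereas their experiments reach a divergence of about $2900$ or more at width $1200$. Related work either samples the hidden layers (Clerico et al., 2022) or remains in the lazy regime (Clerico and Guedj, 2023). Central limit theorems for deep networks, such as that of Celli (2026), describe random initialisations.

In this paper we prove that (1) holds for deep networks of finite width with analytic activations, with no laziness assumption. The gradient is evaluated at the trained weights. For a network with $N$ nodes the corrections are a shift of $g$ by $O(\sigma^2\log(Nm))$ and additive terms $1/m$, and $\sigma$ may be of order $1/\sqrt{\log(Nm)}$. The implied constants are explicit polynomials in norms measured on the training set.

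The obstacle is the mean of the output. Real weight noise biases every neuron by an amount of order $\sigma^2$, and in a layer of width $n$ these biases can add up to $\sigma^2\sqrt n$. We add an independent copy of the noise along the imaginary axis. The weights are then the endpoint of a complex Brownian motion, along which every neuron is a local martingale. The bias vanishes to all orders and in all layers at once.

The result also gives a guarantee for the deterministic network, and should be compared with two lines of work.

- The bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) contain the product of the layers' operator norms. Nagarajan and Kolter (2019) and Wei and Ma (2020) replace it with sensitivities measured on the data. When expressed through the Euclidean distance from initialisation, all these bounds contain a power of the width.
- Daniely and Granot (2019) remove that power for sigmoid and softplus networks. They assume constant depth and bounded operator norms, and their bound holds up to logarithmic factors and depth-dependent constants.

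Biggs and Guedj (2022) treat shallow networks, and Lemire Paquin et al. (2026) pass from stochastic to deterministic predictors through flatness terms. To our knowledge, ours is the first bound for deep networks in terms of this distance that has neither a power of the width nor a product of norms. It also has the same leading constant as the linear theory.

Some ingredients come from elsewhere. Imaginary noise is a classical way of removing the bias due to measurement error (Stefanski, 1989; Stefanski and Cook, 1995). The use of unbiased estimators of the hidden layers to prove generalisation is due to Daniely and Granot (2019), who build them from products of independent copies. Transferring a stability condition from training to test points, one layer at a time, is an idea of Nagarajan and Kolter (2019).

## 2. Stochastic networks

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm.

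A network has an input $x\in\mathbb R^p$, parameters $\theta\in\mathbb C^d$ and nodes $Y=(Y_1,\dots,Y_N)$ given by

$$
Y=A(\theta)\,\phi(Y)+V(\theta)\,x,\qquad \phi(Y)_j=\phi_j(Y_j).\tag{2}
$$

The entries of $A$ and $V$ are affine functions of $\theta$ with real coefficients. The matrix $A$ is strictly lower triangular, so the nodes are computed in order. Each activation $\phi_j$ is holomorphic on an open set $\Omega_j\subseteq\mathbb C$ and real on $\Omega_j\cap\mathbb R$. The last one is never used, and we set $\phi_N=0$.

The network is *defined* at $\theta$ if $Y_j\in\Omega_j$ for all $j<N$. We assume that this is so for all real parameters and all inputs under consideration. The output $F(\theta,x)$ consists of $q$ chosen nodes.

This description allows biases (through a constant input coordinate), skip connections and shared weights. It also allows products, softmax and normalisation layers, which are compositions of affine maps with $z^2$, $e^z$, $1/z$ and $z^{-1/2}$.

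Let $\dot A$ and $\dot V$ be the linear parts of $A$ and $V$. Differentiating (2) gives $J:=\partial Y/\partial\theta=RT$, where

$$
D=\operatorname{diag}(\phi_j'(Y_j)),\qquad R=(I-AD)^{-1},\qquad Tv=\dot A(v)\phi(Y)+\dot V(v)x .
$$

The matrix $R$ collects the derivatives of nodes with respect to earlier nodes. We describe the scaling of the parameters by a constant $\rho\ge1$ such that

$$
|\dot A(v)h|\le\rho\,|v|\,|h|_\infty\quad(v\in\mathbb C^d,\ h\in\mathbb C^N),\qquad \mathbb E\|\dot A(\zeta)\|\le\rho\quad(\zeta\sim\mathcal N(0,I_d)).\tag{3}
$$

**Definition 1.** An input $x$ is *$(K,\Gamma)$-regular* at $\theta\in\mathbb C^d$ if the network is defined there and

- $\|A\|\le K$, $\|T\|\le K$ and $\|R\|\le\Gamma$;
- for each $j<N$, the open disc of radius $1/K$ around $Y_j$ lies in $\Omega_j$, and $|\phi_j'|,|\phi_j''|\le K$ on it.

The main example is the fully connected network with $L$ hidden layers of width $n\ge q$, scaled as in Clerico et al. (2023):

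$$
Y^1=\tfrac1{\sqrt p}\,\theta^0x,\qquad Y^{l+1}=\tfrac1{\sqrt n}\,\theta^l\phi(Y^l),\qquad F=Y^{L+1}.\tag{4}
$$

Here $|\dot A(v)h|^2=\frac1n\sum_l|v^lh^l|^2\le|v|^2|h|_\infty^2$. The usual bound for Gaussian matrices gives $\mathbb E\|\dot A(\zeta)\|\le2+\sqrt{2\log L/n}$. Hence $\rho=3$ is admissible when $n\ge2\log L$. Moreover,

$$
\|A\|=\max_{l\ge1}\frac{\|\theta^l\|}{\sqrt n},\qquad
\|T\|=\max\Big(\frac{|x|}{\sqrt p},\max_{l\le L}\frac{|\phi(Y^l)|}{\sqrt n}\Big),\qquad
\|R\|\le(L+1)\max_{k\le l}\Big\|\frac{\partial Y^l}{\partial Y^k}\Big\|.\tag{5}
$$

The last bound follows by splitting $R$ into its $L+1$ block diagonals.

We call $\phi$ *admissible* if it is holomorphic on the strip $|\operatorname{Im}z|<1$, with $\phi'$ and $\phi''$ bounded there. At real parameters, the second condition of Definition 1 then holds as soon as $K$ exceeds a constant. Examples are GELU, SiLU, softplus, $\tanh$, $\operatorname{erf}$, $\sin$ and the Gaussian-smoothed ReLU.

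### 2.1 Imaginary noise and Gaussian limit

Fix means $\mathfrak m\in\mathbb R^d$ and a real $d\times d$ matrix $\mathfrak s$ with $\|\mathfrak s\|\le\sigma$. A diagonal $\mathfrak s$ gives independent weights. Linearising the network at $\mathfrak m$ produces the random vector

$$
Z(x)=F(\mathfrak m,x)+\nabla F(\mathfrak m,x)\,\mathfrak s\zeta\ \sim\ \mathcal N(M(x),Q(x)),\qquad \zeta\sim\mathcal N(0,I_d),
$$

where $M=F(\mathfrak m,\cdot)$ and $Q=\nabla F\,\mathfrak s\mathfrak s^\top\nabla F^\top$. This is the form of predictive law used in the linearised Laplace approximation (Immer et al., 2021). With real noise, it can fail to describe the network unless $\sigma$ is polynomially small in the width.

**Proposition 2.** *In (4), take $L=p=q=1$, $x=1$, $\phi=\sin$, $\mathfrak m^0_j=\pi/2$ and $\mathfrak m^1_j=1$. Then $x$ is $(3,1)$-regular at $\mathfrak m$, and $Q=\sigma^2$ for $\mathfrak s=\sigma I$. If $\sigma\le1$ and $\sigma\sqrt n\to\infty$, then $(F(\mathfrak m+\sigma\zeta,x)-M(x))/\sigma\to-\infty$ in probability.*

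*Proof.* At $\mathfrak m$ we have $D=0$, $\|A\|=\|T\|=|\nabla F|=1$ and $M=\sqrt n$. The noisy output is $n^{-1/2}\sum_j(1+\sigma\zeta_j^1)\cos(\sigma\zeta^0_j)$. Its variance is at most $2\sigma^2$, and its mean is $\sqrt n\,e^{-\sigma^2/2}\le M-\sigma^2\sqrt n/3$. ∎

Since the divergence from the prior scales as $\sigma^{-2}$, taking $\sigma\le n^{-1/2}$ multiplies it by the width. We use instead the random parameters

$$
\theta=\mathfrak m+\mathfrak s(\zeta+\mathrm i\,\zeta'),\tag{6}
$$

where $\zeta'$ is an independent copy of $\zeta$, and we take $\operatorname{Re}F(\theta,x)$ as the output.

Given $K$, $\Gamma$ and a failure probability $\eta\in(0,1)$, put

$$
t=\sqrt{2\log(10N/\eta)},\qquad \varepsilon=3K\Gamma\sigma t,\qquad b=12K^4\Gamma^3\sigma^2t^2 .
$$

Our only requirement on the noise level is

$$
\sigma\le\frac1{24K^3\Gamma^2t}.\tag{7}
$$

**Theorem 3 (Gaussian output).** *Let $K\ge\rho$ and $\Gamma\ge1$, and assume (7). Let $x$ be $(K,\Gamma)$-regular at $\mathfrak m$, and let $\theta$ be given by (6). With probability at least $1-\eta$, the input $x$ is $(\frac43K,\frac43\Gamma)$-regular at $\theta$, we have $\|J(\theta)-J(\mathfrak m)\|\le b/(\sigma t)$, and*

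$$
\big|\operatorname{Re}Y(\theta)-Y(\mathfrak m)-J(\mathfrak m)\,\mathfrak s\zeta\big|_\infty\le b .
$$

*In particular, on this event $|\operatorname{Re}F(\theta,x)-Z(x)|_\infty\le b$.*

*Sketch of proof.* We join $\mathfrak m$ to $\theta$ by a complex Brownian motion. The nodes are holomorphic in the parameters, so they have no drift. While $J$ stays bounded, no node moves by more than $\varepsilon$. Conversely, while no node moves by more than $\varepsilon$, the diagonal matrix $D$ barely changes in operator norm, and $J$ stays close to $J(\mathfrak m)$. A stopping time closes the argument. The full proof is in Appendix A. ∎

### 2.2 Beyond lazy training

Theorem 3 makes no reference to an initialisation. For fully connected networks it takes the following form.

**Corollary 4.** *Fix $L$, $q$, $c>0$ and an admissible $\phi$. There is a constant $C$ such that the following holds for the network (4) with $n\ge C$. If $\|\mathfrak m^l\|\le c\sqrt n$ for every $l$, $|x|\le\sqrt p$ and $\sigma\le1/(C\sqrt{\log n})$, then*

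$$
\mathbb P\big(|\operatorname{Re}F(\theta,x)-Z(x)|_\infty>C\sigma^2\log n\big)\le1/n .
$$

*Proof.* The activation is Lipschitz on $\mathbb R$. By induction on the layers, the three quantities in (5) are bounded in terms of $L$, $c$ and $\phi$. Apply Theorem 3 with $\eta=1/n$. ∎

For $\mathfrak s=\sigma I$, the last layer alone gives $Q\succeq\sigma^2n^{-1}|\phi(Y^L)|^2I$. When the activations are of order one, the error is therefore negligible as soon as $\sigma\log n\to0$.

If $p\le n$, a standard Gaussian initialisation satisfies $\|\widetilde{\mathfrak m}^l\|\le3\sqrt n$ with high probability. Corollary 4 then covers the whole ball of radius $\sqrt n$ around it. For $L\ge2$ it also covers configurations at distance of order $n$. The lazy ball of Clerico et al. (2023) has radius $O(1)$.

## 3. PAC-Bayesian framework

Let $S$ consist of $m\ge8$ independent examples $(x,y)$, with $y\in\{1,\dots,q\}$, and let $\mathbb E_X$ denote the expectation over a fresh example. Write $\mathrm{kl}(v\|v')$ for the divergence between Bernoulli laws, and

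$$
\mathrm{kl}^{-1}(v\,|\,c)=\sup\{v'\in[0,1]:\mathrm{kl}(v\|v')\le c\},
$$

with value $1$ when $v\ge1$. This function is non-decreasing in both arguments. The variational inequality $\mathrm{kl}(v\|v')\ge-\beta v-\log(1-v'+v'e^{-\beta})$ gives

$$
\mathrm{kl}^{-1}(v\,|\,c)\le\frac{\beta v+c}{1-e^{-\beta}}\qquad(\beta>0).\tag{8}
$$

**Proposition 5** (Langford and Seeger, 2001; Maurer, 2004). *Let a measurable loss $\ell(\theta;x,y)\in[0,1]$ and a prior $\mathcal P$ be chosen independently of $S$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies*

$$
\mathbb E_X\mathbb E_{\mathcal Q}\ell\le\mathrm{kl}^{-1}\Big(\frac1m\sum_{(x,y)\in S}\mathbb E_{\mathcal Q}\ell\;\Big|\;\mathrm{Pen}\Big),\qquad
\mathrm{Pen}=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt m/\delta)}m .
$$

We take for $\mathcal Q$ the law of (6). For $\mathcal P$ we take the law of $\widetilde{\mathfrak m}+\sigma(\zeta+\mathrm i\zeta')$, where $\widetilde{\mathfrak m}$ is any real vector independent of $S$. With $\Sigma=\mathfrak s\mathfrak s^\top/\sigma^2$,

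$$
\mathrm{KL}(\mathcal Q\|\mathcal P)=\frac{|\mathfrak m-\widetilde{\mathfrak m}|^2}{2\sigma^2}+\big(\operatorname{tr}\Sigma-d-\log\det\Sigma\big).\tag{9}
$$

When only the means are trained, $\Sigma=I$ and the divergence equals that of the real stochastic network. When the covariance is trained too, its contribution is doubled.

## 4. PAC-Bayesian training with the Gaussian law

The complex network now serves only as a tool in the proofs. Everything in the bounds below is computed from the ordinary real network at $\mathfrak m$.

### 4.1 The Gaussian bound

For an example $(x,y)$ and a class $k\ne y$, let $g_k=F_y-F_k$. For $a,w\ge0$ define

$$
G_{a,w}(x,y)=\mathbb P\Big(\exists k\ne y:\ g_k+\nabla g_k\cdot\mathfrak s\zeta\le a\sigma|\nabla g_k|+w\Big),
$$

with $g_k$ and $\nabla g_k$ evaluated at $\mathfrak m$. Ties count as errors throughout. Thus $G_{0,0}$ is the expected 01-loss of the classifier that draws $Z(x)\sim\mathcal N(M(x),Q(x))$ and predicts the index of its largest coordinate. The parameter $a$ is needed only in Section 4.2.

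Let $\widehat G_{a,w}$ be the average of $G_{a,w}$ over $S$, where every input that is not $(K/2,\Gamma/2)$-regular at $\mathfrak m$ contributes $1$ instead. We assume nothing about test inputs. This is possible because irregularity can be detected from the noisy parameters.

**Lemma 6.** *Let $K\ge2\rho$ and $\Gamma\ge2$, and assume (7). If $x$ is not $(K,\Gamma)$-regular at $\mathfrak m$, then it is $(\frac23K,\frac23\Gamma)$-regular at $\theta$ with probability at most $\eta$.*

The proof is in Appendix A. We can now state the main result.

**Theorem 7 (Gaussian bound).** *Independently of $S$, fix $\widetilde{\mathfrak m}$, $K\ge2\rho$, $\Gamma\ge2$, $\eta,\delta\in(0,1)$, $a\in[0,t]$ and $\sigma>0$ satisfying (7). With probability at least $1-\delta$, for all $\mathfrak m\in\mathbb R^d$ and all $\mathfrak s$ with $\|\mathfrak s\|\le\sigma$,*

$$
\mathbb E_X[G_{a,0}]\le\mathrm{kl}^{-1}\big(\widehat G_{a,8b}+\eta\;\big|\;\mathrm{Pen}\big)+\eta,\tag{10}
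$$

*where the divergence in $\mathrm{Pen}$ is (9).*

*Proof.* For complex $\theta$, set $\ell(\theta;x,y)=0$ if $x$ is $(\frac23K,\frac23\Gamma)$-regular at $\theta$ and

$$
\operatorname{Re}g_k(\theta)-a\sigma|\nabla g_k(\theta)|>4b\qquad\text{for all }k\ne y .
$$

Otherwise set $\ell=1$. This loss does not depend on $\mathfrak m$ or $\mathfrak s$.

On the event of Theorem 3, $\operatorname{Re}g_k(\theta)$ is within $2b$ of $g_k+\nabla g_k\cdot\mathfrak s\zeta$, and $|\nabla g_k(\theta)|$ is within $2b/(\sigma t)$ of $|\nabla g_k|$. Since $a\le t$,

$$
\Big|\big(\operatorname{Re}g_k(\theta)-a\sigma|\nabla g_k(\theta)|\big)-\big(g_k+\nabla g_k\cdot\mathfrak s\zeta-a\sigma|\nabla g_k|\big)\Big|\le4b .\tag{11}
$$

Suppose that $x$ is $(K/2,\Gamma/2)$-regular at $\mathfrak m$. Theorem 3 applies with these smaller constants. With probability at least $1-\eta$, the input is then $(\frac23K,\frac23\Gamma)$-regular at $\theta$ and (11) holds. On this event, $\ell=1$ implies the event defining $G_{a,8b}$. The empirical average of $\mathbb E_{\mathcal Q}\ell$ is therefore at most $\widehat G_{a,8b}+\eta$.

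Now let $(x,y)$ be arbitrary. If $x$ is $(K,\Gamma)$-regular at $\mathfrak m$, then (11) and the event defining $G_{a,0}$ together force $\ell=1$. If it is not, Lemma 6 gives $\mathbb E_{\mathcal Q}\ell\ge1-\eta$. In both cases $\mathbb E_{\mathcal Q}\ell\ge G_{a,0}-\eta$. Proposition 5 concludes the proof. ∎

For $q=2$ and $\mathfrak s=\sigma I$ we have $G_{0,w}=\Phi\big(-(g-w)/(\sigma|\nabla g|)\big)$. With $\eta=1/m$, inequality (10) is then the bound (1) with the corrections announced in the introduction.

For diagonal $\mathfrak s$, the moments $M(x)$ and $Q(x)$ take one forward pass and $q$ backward passes. No covariance matrix of a hidden layer is formed. The 01-loss training procedure of Clerico et al. (2023) uses only $M$, $Q$ and their derivatives, so it applies at any depth. Regularity needs to be checked only once, after training. The values of $K$, $\Gamma$ and $\sigma$ can be selected from a countable grid by a union bound. For two classes, the final certificate needs no Monte Carlo estimate.

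### 4.2 The deterministic network

Let $L_X(\mathfrak m)$ be the true 01-loss of the deterministic network $F(\mathfrak m,\cdot)$. For $\gamma>0$, let $\widehat L_\gamma$ be the fraction of training examples that are not $(K/2,\Gamma/2)$-regular at $\mathfrak m$, or that have $g_k\le\gamma|\nabla g_k|+8b$ for some $k\ne y$.

**Corollary 8.** *On the event of Theorem 7, $\Phi(a)L_X(\mathfrak m)$ is at most the right-hand side of (10). In particular, for $u>0$ and $\gamma=(a+u)\sigma$, every $\mathfrak m$ satisfies*

$$
\Phi(a)L_X(\mathfrak m)\le\mathrm{kl}^{-1}\left(\widehat L_\gamma+(q-1)\Phi(-u)+\eta\;\middle|\;\frac{(a+u)^2|\mathfrak m-\widetilde{\mathfrak m}|^2}{2\gamma^2m}+\frac{\log(2\sqrt m/\delta)}m\right)+\eta .
$$

*Proof.* If $x$ is misclassified, then $g_k\le0$ for some $k$. The centred normal variable $\nabla g_k\cdot\mathfrak s\zeta$ has standard deviation at most $\sigma|\nabla g_k|$, so $G_{a,0}\ge\Phi(a)$. For the second claim take $\mathfrak s=\sigma I$. By a union bound over $k$, an example not counted in $\widehat L_\gamma$ has $G_{a,8b}\le(q-1)\Phi(-u)$. ∎

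For instance, take $a=0$, $u=\sqrt{2\log(qm)}$ and $\eta=1/m$. By (8), with an absolute constant $C$,

$$
L_X(\mathfrak m)\le C\left(\widehat L_\gamma+\frac{|\mathfrak m-\widetilde{\mathfrak m}|^2\log(qm)}{\gamma^2m}+\frac{\log(m/\delta)}m\right).
$$

This is the margin bound of a linear classifier, with the margin normalised by the gradient at the trained weights.

If $N\le m^c$, then $t^2/u^2\le c+3$. Condition (7) therefore holds whenever $\gamma\le1/(24\sqrt{c+3}\,K^3\Gamma^2)$, and the shift satisfies $8b\le96(c+3)K^4\Gamma^3\gamma^2$. For networks of size polynomial in $m$, the width thus costs nothing beyond the logarithm already present in the linear case.

### 4.3 Optimality

The leading constant of Corollary 8 cannot be improved, and some upper limit on $\sigma$ is necessary. Lower bounds of the order in part (i) are known for linear classifiers (Grønlund et al., 2020). We give a short argument that also identifies the constant.

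**Proposition 9.** *Let $q=2$, $\eta=1/m$ and $\mathfrak s=\sigma I$, and fix $\delta$.*

*(i) Suppose that $\widehat L_\gamma=0$ and $|\mathfrak m-\widetilde{\mathfrak m}|^2\le c\gamma^2m$. Let $m\to\infty$ and then $c\to0$. For suitable $a$ and $u$, Corollary 8 gives $L_X(\mathfrak m)\le(1+o(1))\,c\log(1/c)$. There are data distributions and linear classifiers that, with probability tending to one, satisfy these assumptions and have $L_X(\mathfrak m)\ge(1-o(1))\,c\log(1/c)$.*

*(ii) Let $\sigma=3$. There are a network and a data distribution, with all inputs regular for absolute constants, such that every sample admits $\mathfrak m$ with $\widehat G_{0,0}=0$, $\mathrm{KL}(\mathcal Q\|\mathcal P)\le m/7$ and $\mathbb E_X[G_{0,0}]\ge1/4$.*

The proof is in Appendix A. Since $\mathrm{kl}^{-1}(0\,|\,c)\le c$, part (ii) shows that (1) can fail for nonlinear networks at a constant noise level. For fixed $K$ and $\Gamma$, the range (7) is therefore optimal up to the logarithmic factor $t$.

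## 5. Conclusions and perspectives

With imaginary weight noise, a deep analytic network of finite width is close to its linearisation at the trained weights. This holds at noise levels for which the divergence from the prior contains no power of the width. The Gaussian PAC-Bayesian objective is consequently a rigorous certificate outside the lazy regime, both for the Gaussian classifier and for the deterministic network.

The result has three limitations. First, it needs analytic activations, so it covers smoothed versions of the ReLU but not the ReLU itself. Second, it does not describe a deep network with purely real noise, whose mean is different, as Proposition 2 shows. Third, although the leading term is sharp, the constants in (7) and in $b$ come from worst-case operator norms. We make no claim that they give competitive numerical certificates at practical widths. Since $b$ is the bound on one explicit stochastic integral, replacing these constants with measured quantities seems the natural next step.

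## Appendix A. Omitted proofs

Besides Itô's formula, we use three standard facts (Ledoux and Talagrand, 1991; Revuz and Yor, 1999).

- **Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\lambda t$ with probability at most $e^{-t^2/2}$.
- **Lévy's inequality.** Let $X$ be a continuous process in a finite-dimensional normed space, started at zero, with independent symmetric increments. Then $\mathbb P(\sup_{r\le1}\|X_r\|>\lambda)\le2\,\mathbb P(\|X_1\|>\lambda)$.
- **The exponential martingale inequality.** Let $X$ be a real continuous local martingale, started at zero, with $\langle X\rangle_1\le\lambda^2$. Then $\mathbb P(\sup_{r\le1}|X_r|>\lambda t)\le2e^{-t^2/2}$.

### A.1 Stability of the Jacobian

The following lemma asks only that the nodes be close in the maximum norm. Their Euclidean distance may be as large as $\varepsilon\sqrt N$.

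**Lemma 10.** *Let $K\ge\rho$, $\Gamma\ge1$ and $0\le\varepsilon\le1/(8K^2\Gamma)$, and let $x$ be $(K,\Gamma)$-regular at $z\in\mathbb C^d$. Suppose that at $z^*\in\mathbb C^d$ the nodes $Y_1,\dots,Y_{N-1}$ can be computed, and that*

$$
\|A(z^*)-A(z)\|\le\varepsilon,\qquad \max_{j<N}|Y_j(z^*)-Y_j(z)|\le\varepsilon .
$$

*Then $x$ is $(\frac43K,\frac43\Gamma)$-regular at $z^*$, and $\|J(z^*)-J(z)\|\le4K^3\Gamma^2\varepsilon\le K\Gamma/2$.*

*Proof.* We mark the quantities at $z^*$ with a star. As $\varepsilon\le1/(8K)$, the disc of radius $3/(4K)$ around $Y_j^*$ lies in the disc of radius $1/K$ around $Y_j$. Hence the network is defined at $z^*$ and the condition on the activations holds. The derivative bounds on these discs give

$$
|\phi(Y^*)-\phi(Y)|_\infty\le K\varepsilon,\qquad\|D^*\|\le K,\qquad\|D^*-D\|\le K\varepsilon .
$$

By (3), $\|T^*-T\|\le\rho K\varepsilon\le K^2\varepsilon\le1/8$. Thus $\|T^*\|$ and $\|A^*\|$ are both at most $K+1/8\le\frac43K$.

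Let $E=A^*D^*-AD=(A^*-A)D^*+A(D^*-D)$. Then $\|E\|\le2K^2\varepsilon\le1/(4\Gamma)$. The identity $R^*=R+R^*ER$ yields $\|R^*\|\le\Gamma+\|R^*\|/4$, that is, $\|R^*\|\le\frac43\Gamma$.

Finally, $J^*-J=R^*(T^*-T)+R^*ERT$, so

$$
\|J^*-J\|\le\tfrac43\Gamma\,(K^2\varepsilon+2K^3\Gamma\varepsilon)\le4K^3\Gamma^2\varepsilon .\qquad∎
$$

### A.2 Proof of Theorem 3

Note that $t>2$, and that (7) is equivalent to $\varepsilon\le1/(8K^2\Gamma)$. Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^d$, with $B_1=\zeta$ and $B'_1=\zeta'$. Set

$$
\theta_r=\mathfrak m+\mathfrak s(B_r+\mathrm iB_r'),\qquad r\in[0,1],
$$

so that $\theta_1=\theta$.

**The weights.** The vector $\sigma\zeta$ has the law of $\mathfrak s\zeta$ plus an independent centred Gaussian vector. Jensen's inequality and (3) therefore give $\mathbb E\|\dot A(\mathfrak s\zeta)\|\le\sigma\rho$. Since $|h|_\infty\le|h|$, (3) also shows that $v\mapsto\|\dot A(\mathfrak sv)\|$ is $\sigma\rho$-Lipschitz. We apply Gaussian concentration and Lévy's inequality to both $B$ and $B'$. With probability at least $1-4e^{-t^2/2}$,

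$$
\sup_{r\le1}\|A(\theta_r)-A(\mathfrak m)\|\le2\sigma\rho(1+t)<3\sigma\rho t\le\varepsilon .\tag{12}
$$

**The stopping time.** The set of parameters at which the network is defined is open, and $Y$ is holomorphic on it. Let $U$ be the open subset on which

$$
\|A(z)-A(\mathfrak m)\|<\varepsilon\qquad\text{and}\qquad|Y(z)-Y(\mathfrak m)|_\infty<\varepsilon .
$$

The network is also defined on the closure of $U$. Indeed, let $z$ belong to the closure, and suppose that $Y_j$ is defined and continuous near $z$, as is the case for $j=1$. Then $|Y_j(z)-Y_j(\mathfrak m)|\le\varepsilon<1/K$, so $Y_j(z)\in\Omega_j$. Hence $Y_{j+1}$ is defined and continuous near $z$, and we conclude by induction.

By Lemma 10, on the closure of $U$ we have

$$
\|J(z)-J(\mathfrak m)\|\le4K^3\Gamma^2\varepsilon=\frac b{\sigma t},\qquad\|J(z)\|\le\tfrac32K\Gamma .\tag{13}
$$

Let $\tau$ be the minimum of $1$ and the first time at which $\theta_r$ leaves $U$.

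**The nodes.** The real and imaginary parts of $\theta_r$ are independent and have the same covariance. The complex-bilinear covariations of its coordinates therefore vanish:

$$
\langle\theta^\alpha,\theta^\beta\rangle_r=r(\mathfrak s\mathfrak s^\top)_{\alpha\beta}+\mathrm i^2\,r(\mathfrak s\mathfrak s^\top)_{\alpha\beta}=0 .
$$

As $Y_j$ is holomorphic, these are the only covariations in Itô's formula, which reduces to

$$
Y_j(\theta_{r\wedge\tau})-Y_j(\mathfrak m)=\int_0^{r\wedge\tau}\nabla Y_j(\theta_v)\cdot\mathfrak s\,(dB_v+\mathrm i\,dB_v').\tag{14}
$$

The real and imaginary parts of (14) each have quadratic variation

$$
\int_0^{r\wedge\tau}|\mathfrak s^\top\nabla Y_j(\theta_v)|^2\,dv\le\big(\tfrac32K\Gamma\sigma\big)^2,
$$

because $\nabla Y_j$ is a row of $J$. We apply the exponential inequality to these $2N$ martingales. With probability at least $1-4Ne^{-t^2/2}$,

$$
\sup_{r\le\tau}|Y(\theta_r)-Y(\mathfrak m)|_\infty\le\tfrac32\sqrt2\,K\Gamma\sigma t<\varepsilon .\tag{15}
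$$

When (12) and (15) both hold, $\theta_\tau$ belongs to the open set $U$. Hence $\tau=1$ and $\theta\in U$. Lemma 10 and (13) then give the regularity of $x$ at $\theta$ and the bound on $J(\theta)-J(\mathfrak m)$.

**The remainder.** Since $\nabla Y_j(\mathfrak m)$ is real, (14) gives

$$
\operatorname{Re}Y_j(\theta_\tau)-Y_j(\mathfrak m)-\nabla Y_j(\mathfrak m)\cdot\mathfrak sB_\tau=\operatorname{Re}\int_0^\tau\big(\nabla Y_j(\theta_v)-\nabla Y_j(\mathfrak m)\big)\cdot\mathfrak s\,(dB_v+\mathrm i\,dB'_v).
$$

By (13), the martingale on the right has quadratic variation at most $(b/t)^2$. With probability at least $1-2Ne^{-t^2/2}$, all $N$ remainders are at most $b$ in absolute value.

The three events fail with total probability at most $(6N+4)e^{-t^2/2}\le\eta$. On their intersection $\tau=1$ and $B_\tau=\zeta$, which proves the theorem. ∎

### A.3 Proof of Lemma 6

Let $\mathsf N_j$ be the network formed by the first $j$ nodes. By triangularity, its matrices $A$ and $R$ are the leading $j\times j$ blocks of the full ones, and its matrix $T$ consists of the first $j$ rows. Hence (3) holds for $\mathsf N_j$ with the same $\rho$. Moreover, regularity for the full network implies regularity for $\mathsf N_j$.

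Let $j$ be the first index such that $x$ is not $(K,\Gamma)$-regular at $\mathfrak m$ for $\mathsf N_j$. This index is deterministic. We claim that, with probability at least $1-\eta$, the nodes $Y_1,\dots,Y_{j-1}$ can be computed at $\theta$ and

$$
\|A(\theta)-A(\mathfrak m)\|\le\varepsilon,\qquad\max_{k<j}|Y_k(\theta)-Y_k(\mathfrak m)|\le\varepsilon .\tag{16}
$$

The first inequality follows from (12) for the full matrix $A$, whose proof does not use regularity. If $j=1$, nothing more is needed. If $j>1$, then $x$ is $(K,\Gamma)$-regular at $\mathfrak m$ for $\mathsf N_{j-1}$. We repeat the argument leading to (15) for $\mathsf N_{j-1}$, with the same $t$. Together with (12), it shows that the stopping time equals $1$ and gives the second inequality. The total failure probability is at most $(4N+4)e^{-t^2/2}\le\eta$.

Suppose that (16) holds and that $x$ is $(\frac23K,\frac23\Gamma)$-regular at $\theta$. The same is then true for $\mathsf N_j$. We apply Lemma 10 to $\mathsf N_j$, with $z=\theta$, $z^*=\mathfrak m$ and constants $(\frac23K,\frac23\Gamma)$. This is allowed because $\frac23K\ge\rho$, $\frac23\Gamma\ge1$ and $\varepsilon\le1/(8K^2\Gamma)$. It follows that $x$ is $(\frac89K,\frac89\Gamma)$-regular at $\mathfrak m$ for $\mathsf N_j$, contradicting the choice of $j$. ∎

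### A.4 Proof of Proposition 9

**(i)** Take $u=\sqrt{2\log(1/c)}$ and $a=\sqrt u$, so that $a\le t$ for large $m$. The first argument of $\mathrm{kl}^{-1}$ in Corollary 8 is then at most $c$ for large $m$. The second is at most

$$
c(a+u)^2/2+\log(2\sqrt m/\delta)/m=(1+o(1))\,c\log(1/c).
$$

Since $\Phi(a)\to1$, the upper bound follows from (8) with $\beta=\sqrt{\log(1/c)}$.

For the lower bound, let $\lambda$ solve $e^{-\lambda}/\lambda=c-c^2$, so that $\lambda\sim\log(1/c)$. Put $\nu=\lfloor m/\lambda\rfloor$, $\alpha=m^{-1/4}$ and $\gamma=1/m$. Let $x$ be uniform on the unit vectors

$$
x_j=(\alpha,\sqrt{1-\alpha^2}\,e_j),\qquad j\le\nu,
$$

all with label $1$. Take $F_1=\theta\cdot x$, $F_2=0$ and $\widetilde{\mathfrak m}=0$, with zero activations. Every input is $(1,1)$-regular, so we may use $\rho=1$ and $K=\Gamma=2$. For large $m$, condition (7) holds and $8b<\alpha\gamma$.

Let $I$ be the set of indices that do not occur in $S$. Then $|I|/\nu\to e^{-\lambda}$ in probability. Set

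$$
\mathfrak m=(1+\alpha)\gamma\,\big(\alpha^{-1},\,-(1-\alpha^2)^{-1/2}\mathbf 1_I\big).
$$

On the sample $g=(1+\alpha)\gamma$ and $|\nabla g|=1$, so $\widehat L_\gamma=0$. Also $|\mathfrak m|^2/(\gamma^2m)\to e^{-\lambda}/\lambda<c$. For $j\in I$ we have $g(x_j)=0$. Hence

$$
L_X(\mathfrak m)\to e^{-\lambda}=\lambda(c-c^2)=(1-o(1))\,c\log(1/c).
$$

**(ii)** Let $x$ be uniform on $e_1,\dots,e_{2m}$, all with label $1$. Take $F_1=\sin(\theta\cdot x)$, $F_2=0$ and $\widetilde{\mathfrak m}=0$. Every input is $(2,2)$-regular at every real $\theta$, so we use $K=\Gamma=4$.

Set $\mathfrak m_j=\pi/2$ if $e_j$ occurs in $S$, and $\mathfrak m_j=0$ otherwise. On the sample $g=1$ and $\nabla g=0$, so $\widehat G_{0,0}=0$. At least half of the inputs do not occur in $S$. For these $g=0$ and $|\nabla g|=1$, so $G_{0,0}=1/2$. Finally, by (9), $\mathrm{KL}(\mathcal Q\|\mathcal P)\le\pi^2m/72\le m/7$. ∎
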